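# How Much Independence Does LRU Caching with Consistent Hashing Need? A Threshold at the Zipf Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hashed cluster of least-recently-used (LRU) servers is known to miss like one virtual LRU cache when the hash values are fully independent, the requests are i.i.d. Zipf with exponent $\alpha>1$, and a fixed number of servers grow large. Simple hash families guarantee only $r$-wise independence for a small $r\ge2$. We determine when this is enough. Consider any stationary request process whose miss ratio on a single cache of size $y$ is asymptotic to a multiple of $y^{1-\alpha}$. If $r>\alpha$, the equivalence holds in mean as the cache sizes grow, uniformly in the number of servers and their shares of the keys. If the servers and their shares are fixed, pairwise independence gives it almost surely. The threshold $r>\alpha$ is sharp. Take i.i.d. Zipf requests, $2\le r\le\alpha$, and $N$ servers with comparable shares and sizes of order $x\to\infty$. Then $r$-wise independence guarantees the equivalence in mean if and only if $N=o(x^\theta)$, where $\theta=\lfloor r/2\rfloor/(\alpha-\lceil r/2\rceil)$. It guarantees the equivalence in probability if and only if $N=o(x^{\alpha\theta})$.

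## I. Introduction

Key-value caches scale out by hashing each key to one of many servers, each of which runs LRU on its own memory. Ji, Quan and Tan [1] proved that such a cluster has, asymptotically, the miss ratio of one virtual LRU cache of an explicit size. Capacity planning for the cluster then reduces to capacity planning for a single cache.

Their theorem assumes that all keys are hashed independently. They observe that practical systems use families of bounded independence instead, and they report one simulation in which a pairwise independent function also gives an equivalence. This raises a question: how much independence does the virtual cache need?

The answer depends on the workload, for the following reason. Suppose that $N$ servers hold $x$ items each and that item $i$ has popularity of order $i^{-\alpha}$. The $Nx/t$ most popular items should fill a fraction $1/t$ of each server. If one server receives $2x$ of them, that server alone raises the miss ratio of the cluster by a relative amount of order $t^\alpha/N$. For $t\ge x$, independence of order $r$ bounds the probability of this accident only by about $Nt^{-r}$. The product is $t^{\alpha-r}$, which suggests a threshold at $r=\alpha$. We prove that this is the threshold, and we find how many servers can be used when it is not exceeded.

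### A. Background

*1) Hashing with limited independence.* In consistent hashing [2], keys are hashed to a ring and each server owns part of the ring. Once the servers are placed, a key reaches server $m$ with some probability $\mu_m$. A hash function is *$r$-wise independent* if its values at any $r$ distinct keys are independent. Random polynomials of degree less than $r$ over a finite field are the standard example [4]. The map from keys to servers inherits this property from the map to the ring.

*2) The LRU stack.* List the items from most to least recently requested. An LRU cache of size $y$ holds the first $y$ entries of this list [5]. A server of size $x_m$ in a cluster holds the first $x_m$ entries that are hashed to it. A single list therefore describes both the cluster and the virtual cache.

### B. Contributions of this paper

(I) For stationary requests with a power-law miss curve, we prove the virtual cache formula of [1] in mean whenever $r>\alpha$. The cache sizes tend to infinity, and the number of servers is unrestricted. For a fixed set of servers we prove the almost sure formula of [1] under pairwise independence (Theorem 1).

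(II) For i.i.d. Zipf requests and comparable servers, we find the worst expected relative excess of misses over all $r$-wise independent hash functions, up to a constant factor and a vanishing additive term. For $r\le\alpha$, this gives the exact range of $N$ in which the equivalence in mean is guaranteed (Theorem 2).

(III) In the same setting, we find the exact range for convergence in probability. Its boundary is the $\alpha$-th power of the boundary for the mean (Theorem 3).

(IV) For i.i.d. Zipf requests and $r<\alpha$, we show that ordinary polynomial hashing on consecutive keys also fails in mean once $N$ is a large enough power of $x$ (Proposition 4).

### C. Related work

The closest work is [1], which builds on Jelenković's asymptotics for one cache [3]. Smith [6] related set-associative to fully associative LRU under a random assignment of items to sets. Saino et al. [7] modeled the load and hit ratio of randomly sharded caches. The same thinning of the LRU stack underlies the sampling method of Waldspurger et al. [8].

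Bender et al. [9] treat adversarial requests under a fully random hash function. They find a threshold when the size of each set is logarithmic in the total cache size. Our threshold concerns the independence of the hash function. Above it, for power-law miss curves, the server size may grow arbitrarily slowly compared with $N$. We are not aware of an earlier result that identifies the independence needed by an LRU cluster.

Independence thresholds are known for other data structures. Linear probing needs exactly five-wise independence [10], [11]. Mitzenmacher and Vadhan [12] show that weak hash functions suffice when the keys carry enough entropy, whereas our keys are fixed. For $N$ balls in $N$ bins, Alon et al. [13] and Knudsen and Stöckel [14] constructed families of limited independence that overload a bin. The latter obtain a load of order $L$ with probability of order $N/L^r$. Our Lemma 6 covers other ratios of balls to bins and unequal bins, by a different construction.

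Three of our tools are borrowed. Cutting a request sequence into phases by LRU misses goes back to Sleator and Tarjan [15]. Lemma 2 is a form of the usual moment method for limited independence [16]. The duality between limited independence and polynomials used in Lemma 5 is developed by Benjamini, Gurel-Gurevich and Peled [17].

## II. Model description

The items are the positive integers and have unit size. The request at time $s\in\mathbb Z$ is $R_s$. The *stack* at time $s$ lists the items by their last request before $s$, most recent first. Let $D_s$ be the position of $R_s$ in it. A single LRU cache of size $y$ has miss ratio
$$M(y)=\mathbb P[D_0>y].$$

**Assumption 1.** The sequence $(R_s)$ is stationary, and $M(y)\sim Ky^{1-\alpha}$ as $y\to\infty$, for some $K>0$ and $\alpha>1$.

By *Zipf requests* we mean i.i.d. requests with non-increasing probabilities $q_i\sim c_0i^{-\alpha}$. They satisfy Assumption 1 with $K=c_0\Gamma(1-1/\alpha)^\alpha/\alpha$ [3, Theorem 3].

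A cluster has $N$ servers with integer sizes $x_m$ and shares $\mu_m>0$ that sum to one. Item $i$ is served by server $H(i)$.

**Assumption 2.** The random function $H$ is independent of the requests and is $r$-wise independent for some integer $r\ge2$. For all $i$ and $m$, $\mathbb P[H(i)=m]=\mu_m$.

Write $x=\min_m x_m$ and $y_m=x_m/\mu_m$. Fix $\kappa\ge1$. A cluster is *balanced* if, for every $m$,
$$x_m\le\kappa x,\qquad \frac1{\kappa N}\le\mu_m\le\frac\kappa N .$$

The virtual cache of [1] has size $\bar x$, defined by
$$\bar x^{\,1-\alpha}=\sum_{m=1}^N\mu_m y_m^{1-\alpha}.$$
Let $\mathrm{miss}_m$ and $\mathrm{hit}_m$ be the events that $H(R_0)=m$ and the request misses or hits, respectively. We study
$$\rho_H=\frac1{M(\bar x)}\sum_{m=1}^N\mathbb P[\mathrm{miss}_m\mid H],$$
the miss ratio of the cluster divided by that of the virtual cache. The equivalence holds *in mean* if $\mathbb E|\rho_H-1|\to0$, and *in probability* if $\rho_H\to1$ in probability.

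The constants $c,C>0$ may change from line to line. They, and a function $\eta(x)\to0$, depend only on $r$, $\kappa$ and the law of the requests. We write $f\asymp g$ for $cg\le f\le Cg$. In a balanced cluster, $y_m\asymp\bar x\asymp Nx$.

## III. Main results

Put $j=\lfloor r/2\rfloor$ and define
$$\psi_x(t)=t^{\alpha-r}\min(1,t/x)^j,\qquad \Psi(T,x)=\int_1^T\psi_x(t)\,\frac{dt}t\quad(T\ge1).$$
Both are non-increasing in $x$. For fixed $a\ge1$,
$$\psi_x(at)\asymp\psi_x(t),\qquad \Psi(aT,x)\le C_a\big(\Psi(T,x)+1/x\big).\tag{1}$$
If $r>\alpha$, dominated convergence gives $\sup_T\Psi(T,x)\to0$ as $x\to\infty$. If $r\le\alpha$, set
$$\theta=\frac{j}{\alpha-r+j}=\frac{\lfloor r/2\rfloor}{\alpha-\lceil r/2\rceil}\in(0,1].$$
Then $\psi_x$ is non-decreasing, $\psi_x(x^\theta)=1$, and for $x\ge2$,
$$\Psi(N,x)\asymp\begin{cases}(N/x^\theta)^{j/\theta},&2\le N\le 2x,\\ \log(N/x),&N\ge2x,\ r=\alpha,\\ N^{\alpha-r},&N\ge2x,\ r<\alpha.\end{cases}\tag{2}$$

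### A. The virtual cache under limited independence

**Theorem 1.** *Under Assumptions 1 and 2, every cluster with $x$ sufficiently large satisfies*
$$\mathbb E|\rho_H-1|\le\eta(x)+C\max_m\Psi(1/\mu_m,x_m).\tag{3}$$
*In particular, if $r>\alpha$, the equivalence holds in mean as $x\to\infty$, uniformly over $N$, the shares and the law of $H$.*

*If $N$, the shares and the law of $H$ are fixed, then for any $r\ge2$, almost surely,*
$$\mathbb P[\mathrm{miss}_m\mid H]\sim K\mu_m^\alpha x_m^{1-\alpha}\quad\text{as }x_m\to\infty,\qquad 1\le m\le N,\tag{4}$$
*and hence $\rho_H\to1$ almost surely as $x\to\infty$.*

Section VI-A gives the proof. For Zipf requests and a fully independent $H$, statement (4) is Theorem 1 of [1]. For balanced clusters, (1) turns (3) into
$$\mathbb E|\rho_H-1|\le\eta(x)+C\Psi(N,x).\tag{5}$$

### B. Sharpness in mean

**Theorem 2.** *For Zipf requests and every balanced cluster with $x$ sufficiently large,*
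$$c\Psi(N,x)-\eta(x)\le\sup\mathbb E\rho_H-1\le C\Psi(N,x)+\eta(x),\tag{6}$$
*where the supremum is over all laws of $H$ that satisfy Assumption 2.*

*Consequently, along a sequence of balanced clusters with $x\to\infty$, the equivalence holds in mean for every choice of such laws if and only if either $r>\alpha$, or $r\le\alpha$ and $N=o(x^\theta)$.*

Section VI-B gives the proof. Thus $\lfloor\alpha\rfloor+1$ is the least independence that guarantees the equivalence in mean for every number of servers. At $r=\alpha$, the worst-case loss grows like $\log(N/x)$.

### C. Sharpness in probability

A cluster may draw its hash function once and keep it. In that case a typical draw matters more than the mean.

**Theorem 3.** *Consider Zipf requests, $2\le r\le\alpha$, and a sequence of balanced clusters with $x\to\infty$. The equivalence holds in probability for every choice of laws satisfying Assumption 2 if and only if $N=o(x^{\alpha\theta})$.*

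*If $r<\alpha$ and $N/x^{\alpha\theta}\to\infty$, there are such laws for which $\rho_H\to\infty$ in probability.*

Section VI-C gives the proof. For $x^\theta\ll N\ll x^{\alpha\theta}$, a typical draw from any $r$-wise independent family behaves like the virtual cache, although rare draws can make $\mathbb E\rho_H$ diverge.

## IV. Examples

The table evaluates Theorems 2 and 3. Each entry gives the condition on $N$ for the guarantee in mean, followed by the condition for the guarantee in probability.

| $\alpha$ | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|
| $1.55$ | any $N$ | any $N$ | any $N$ |
| $2$ | $o(x)$; $o(x^2)$ | any $N$ | any $N$ |
| $2.5$ | $o(x^{2/3})$; $o(x^{5/3})$ | any $N$ | any $N$ |
| $3$ | $o(x^{1/2})$; $o(x^{3/2})$ | $o(x)$; $o(x^3)$ | any $N$ |

The first row uses the exponent of the first two experiments in [1]. Their third experiment has exponent $0.8$ and finitely many items, so it lies outside Assumption 1. The restrictions in the table matter most for caches with many small shards, such as set-associative designs.

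The hash functions behind Theorems 2 and 3 are built for the purpose, but failure also occurs for the standard family. Let all servers have size $x$, and let $p\ge\max(N,2x)$ be prime. For a uniformly random polynomial $f$ of degree less than $r$ over $\mathbb F_p$, put
$$H(i)=1+\big((f(i)\bmod p)\bmod N\big),\qquad 1\le i\le p.$$
Use an independent copy for each further group of $p$ items. This function satisfies Assumption 2, and the cluster is balanced with $\kappa=2$. For $r=2$ it is the affine family simulated in [1].

**Proposition 4.** *For Zipf requests, this hash function has $\mathbb E\rho_H\ge cN^{\alpha-r}x^{-r(r-1)/2}$, uniformly in $p$.*

Section VI-D gives the proof. So for $\alpha>2$ the affine family fails in mean once $N^{\alpha-2}\gg x$, while for $\alpha<2$ Theorem 1 shows that it works for every $N$.

## V. Conclusion

For power-law miss curves and large caches, the virtual cache needs little randomness. Pairwise independence suffices for a fixed set of servers. For an unrestricted number of balanced servers under Zipf requests, $r$-wise independence is a guarantee exactly when $r>\alpha$. The boundaries $x^\theta$ and $x^{\alpha\theta}$ are worst cases over all hash families of the given independence. We have not determined the exact boundaries for particular families, such as polynomials.

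## VI. Proofs

For a finite set $U$ of items, let $X_m(U)$ be the number of them hashed to server $m$. Let $A_s(k)$ be the set of the first $k$ items of the stack at time $s$, or the whole stack if it is shorter. A request sent to server $m$ misses exactly when $X_m(A_s(D_s))>x_m$. Assumption 1 gives $M(z)\asymp z^{1-\alpha}$ for $z\ge1$.

We divide the misses of server $m$ into *early* and *bulk* misses, with conditional probabilities
$$S_m=\mathbb P[\mathrm{miss}_m,\ D_0\le y_m/5\mid H],\qquad G_m=\mathbb P[\mathrm{miss}_m,\ D_0>y_m/5\mid H].$$
We will see that the bulk misses follow the virtual cache under pairwise independence alone. The threshold comes entirely from the early misses. Define
$$g(\lambda,L)=(\lambda/L)^r\min(1,\lambda^{-j}).$$
This function increases with $\lambda$, and it changes by a bounded factor when its arguments do. Moreover,
$$g(x/t,x)=t^{-\alpha}\psi_x(t).\tag{7}$$

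### A. Proof of Theorem 1

In Lemmas 1, 3 and 4 we fix one server $m$ and write $\mu,x,y,X,S,G$ for $\mu_m,x_m,y_m,X_m,S_m,G_m$. Thus $\mu y=x$.

The first lemma charges many requests to one overloaded set. It avoids conditioning on the hash value of the requested item, which would use up one degree of independence.

**Lemma 1.** *Let $d,\ell\ge1$ and $k\ge d$ be integers. Then*

*(a)* $\displaystyle\mathbb P[R_0=i,\ D_0>d+\ell]\le\frac{M(d)}\ell$ *for every item $i$;*

*(b)* $\displaystyle\mathbb P[\mathrm{miss}_m,\ d+\ell<D_0\le k]\le\frac{M(d)}\ell\sup_{|U|\le k+\ell}\mathbb E[X(U);\,X(U)>x]$;

*(c)* $\displaystyle\mathbb P[\mathrm{hit}_m,\ D_0>k+\ell]\le\frac{M(d)}\ell\sup_{|F|\le\ell,\ |U|=k}\mathbb E[X(F);\,X(U)<x]$.

*Proof.* Mark the requests with $D_s>d$. Cut the times $1,\dots,T$ into phases, ending a phase after every $\ell$-th marked request. The expected number of phases is at most $1+TM(d)/\ell$.

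Fix a phase. Let $A(\cdot)$ denote $A_s(\cdot)$ at its start, and let $F$ be the set of items in its marked requests, so $|F|\le\ell$. These sets do not depend on $H$.

An item cannot move toward the front unless it is requested. Hence the first request in the phase for an item outside $A(d)$ is marked, and every item requested in the phase lies in $A(d)\cup F$. This has three consequences for times $s$ in the phase.

1. A repeated request within the phase has $D_s\le d+\ell$. So the requests with $D_s>d+\ell$ ask for distinct items of $F$.
2. $A_s(k)\subseteq A(k)\cup F$.
3. Every item ahead of a member of $A(k)$ lies in $A(k)\cup F$. So $A(k)\subseteq A_s(k+\ell)$.

By fact 1, a phase contains at most one request of the type in (a).

For (b), put $U=A(k)\cup F$. By facts 1 and 2, the phase contains at most $X(U)\mathbf 1[X(U)>x]$ requests of that type.

For (c), put $U=A(k)$. If some request has $D_s>k+\ell$, then $|U|=k$, since otherwise the whole stack would lie in $U\cup F$. By fact 3, all of $U$ is strictly ahead of $R_s$, so a hit at server $m$ forces $X(U)<x$. By fact 1, the phase contains at most $X(F)\mathbf 1[X(U)<x]$ requests of that type.

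In each case, average over $H$ given the requests, sum over the phases, and take expectations. Divide by $T$, use stationarity, and let $T\to\infty$. ∎

**Lemma 2.** *Let $X$ be a finite sum of $r$-wise independent Bernoulli variables with a common parameter, and let $\mathbb EX\le\lambda$. If $L\ge\max(2\lambda,2r)$, then*
$$L\,\mathbb P[X\ge L]\le\mathbb E[X;\,X\ge L]\le CLg(\lambda,L).$$

*Proof.* By monotonicity of $g$ we may assume $\mathbb EX=\lambda$. Define
$$Q(z)=\begin{cases}z(z-1)\cdots(z-r+1),&\lambda\le1,\\ z^{r-2j}(z-\lambda)^{2j},&\lambda>1.\end{cases}$$
This polynomial has degree $r$ and is non-negative on the non-negative integers. It satisfies $Q(z)\ge(z/2)^r$ for $z\ge L$. Hence
$$\mathbb E[X;\,X\ge L]\le2^rL^{1-r}\,\mathbb EQ(X).$$
By $r$-wise independence, $\mathbb EQ(X)=\mathbb EQ(B)$ for a binomial variable $B$ of mean $\lambda$.

If $\lambda\le1$, this is at most $\lambda^r$. If $\lambda>1$, the standard bound $\mathbb E(B-\lambda)^{2k}\le C_k\lambda^k$ gives $\mathbb EQ(B)\le C\lambda^{r-j}$. For odd $r$, this last step also uses the Cauchy–Schwarz inequality. ∎

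**Lemma 3 (early misses).** *For $x\ge2r$ and $T\ge1$,*
$$\mathbb P[\mathrm{miss}_m,\ y/T<D_0\le y/5]\le C\mu y^{1-\alpha}\Psi(T,x).$$
*In particular, $\mathbb ES\le C\mu y^{1-\alpha}\Psi(1/\mu,x)$.*

*Proof.* A miss requires $D_0>x$, so the second claim is the case $T=1/\mu$ of the first.

Cover the possible values of $D_0$ by the intervals $(2d,4d]$, with $d$ a power of two. Put $t=y/d$. Only intervals with $10<t<4T$ meet $(y/T,y/5]$.

Apply Lemma 1(b) with $\ell=d$ and $k=4d$. The sets there satisfy $\mathbb EX(U)\le5x/t\le x/2$. By Lemma 2 and (7), the interval contributes at most
$$Cd^{-\alpha}x\,g(5x/t,x)\le C\mu y^{1-\alpha}\psi_x(t).$$
Finally, $\psi_x(t)\le C\int_{t/8}^{t/4}\psi_x(u)\,du/u$. These ranges of integration have disjoint interiors and lie in $[1,T]$. ∎

**Lemma 4 (bulk misses).** *Let $0<\varepsilon\le1/10$ and $x\ge2/\varepsilon$. There is a random variable $Z\ge0$ with $\mathbb EZ\le C_\varepsilon\mu y^{1-\alpha}x^{-1/2}$ such that*
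$$\mu M((1+3\varepsilon)y)-Z\le G\le\mu M((1-2\varepsilon)y)+Z.$$

*Proof.* Take $d=\lfloor y/10\rfloor$ and $\ell=\lfloor\varepsilon y\rfloor$. Then $d+\ell\le y/5$ and
$$M(d)/\ell\le C_\varepsilon y^{-\alpha}=C_\varepsilon\mu y^{1-\alpha}/x.\tag{8}$$
Put $V(z)=\mathbb P[H(R_0)=m,\ D_0>z\mid H]$. We have
$$V((1+3\varepsilon)y)-Z_2\le G\le V((1-2\varepsilon)y)+Z_1,$$
where
$$Z_1=\mathbb P[\mathrm{miss}_m,\ y/5<D_0\le(1-2\varepsilon)y\mid H],\qquad Z_2=\mathbb P[\mathrm{hit}_m,\ D_0>(1+3\varepsilon)y\mid H].$$

*Bound on $Z_1$.* Use Lemma 1(b) with $k=\lfloor(1-2\varepsilon)y\rfloor$. Here $\lambda=\mathbb EX(U)\le(1-\varepsilon)x$. On the event $X(U)>x$ we have $X(U)-\lambda\ge\varepsilon X(U)$, and so
$$X(U)\le\frac{(X(U)-\lambda)^2}{\varepsilon^2x}.$$
Since $\operatorname{Var}X(U)\le\lambda$, the supremum in Lemma 1(b) is at most $\varepsilon^{-2}$. By (8), $\mathbb EZ_1\le C_\varepsilon\mu y^{1-\alpha}/x$.

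*Bound on $Z_2$.* Use Lemma 1(c) with $k=\lceil(1+\varepsilon)y\rceil$, which satisfies $k+\ell\le(1+3\varepsilon)y$. Chebyshev's inequality gives $\mathbb P[X(U)<x]\le C_\varepsilon/x$. Also $\mathbb EX(F)^2\le2x^2$. By the Cauchy–Schwarz inequality, the supremum in Lemma 1(c) is at most $C_\varepsilon\sqrt x$. By (8), $\mathbb EZ_2\le C_\varepsilon\mu y^{1-\alpha}x^{-1/2}$.

*Fluctuation of $V$.* For $z\ge y/5$, write
$$V(z)=\sum_iw_i\mathbf 1[H(i)=m],\qquad w_i=\mathbb P[R_0=i,\ D_0>z].$$
Its mean is $\mu M(z)$. Pairwise independence, Lemma 1(a) and (8) give
$$\operatorname{Var}V(z)\le\mu M(z)\max_iw_i\le C_\varepsilon(\mu y^{1-\alpha})^2/x.$$

Let $Z$ be the sum of $Z_1$, $Z_2$ and the two quantities $|V(z)-\mu M(z)|$ at $z=(1-2\varepsilon)y$ and $z=(1+3\varepsilon)y$. ∎

*Proof of Theorem 1.* Since $y_m\ge x_m$, Lemma 4 and Assumption 1 give
$$\mathbb E\left|\frac{G_m}{\mu_mM(y_m)}-1\right|\le C\varepsilon+o(1)\qquad\text{as }x_m\to\infty,$$
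uniformly in $\mu_m$ and the law of $H$. Here $\varepsilon$ is arbitrary. By the definition of $\bar x$, we also have $\sum_m\mu_mM(y_m)\sim M(\bar x)$ uniformly as $x\to\infty$. Therefore
$$\mathbb E\left|\frac{\sum_mG_m}{M(\bar x)}-1\right|\le\eta(x).\tag{9}$$
Adding the bounds on $\mathbb ES_m$ from Lemma 3 proves (3).

For (4), fix $m$ and $\varepsilon$. Because $\mu_m$ is fixed, $\Psi(1/\mu_m,x_m)=O(1/x_m)$. Lemmas 3 and 4 then show that $(Z+S_m)/(\mu_mM(y_m))$ has expectation $O(x_m^{-1/2})$. These expectations are summable along $x_m=\lceil(1+\varepsilon)^k\rceil$, so the ratio tends to zero almost surely along that sequence.

For each $H$, the probability $\mathbb P[\mathrm{miss}_m\mid H]$ is non-increasing in $x_m$. Hence, almost surely, every limit point of its ratio to $\mu_mM(y_m)$ lies within $C\varepsilon$ of one. Let $\varepsilon\to0$ along a sequence. ∎

### B. Proof of Theorem 2

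We first overload one given server with the probability allowed by Lemma 2. We then give a constant fraction of the servers that chance, one after another.

**Lemma 5.** *Let $0<p\le1/2$ and $\lambda=np$, and let $L$ be an integer with $\max(\lambda,r)\le L\le n$. There is a random subset of an $n$-element set whose membership indicators are $r$-wise independent with parameter $p$, and whose size equals $L$ with probability at least $cg(\lambda,L)$.*

*Proof.* Let $B$ be binomial with parameters $n$ and $p$. We claim that every polynomial $f$ of degree at most $r$ that is non-negative on $\{0,\dots,n\}$ satisfies
$$c\,g(\lambda,L)f(L)\le\mathbb Ef(B).\tag{10}$$

Write $f(z)=\sum_{l=0}^ra_l\big((z-\lambda)/\sqrt\lambda\big)^l$. There are constants $\lambda_0\ge1$ and $C$ such that
$$\max_l|a_l|\le C\,\mathbb E|f(B)|\qquad\text{whenever }\lambda>\lambda_0.\tag{11}$$
Otherwise there would be a sequence with $\lambda\to\infty$, $\max_l|a_l|=1$ and $\mathbb E|f(B)|\to0$. Along a subsequence, $p$ and the coefficients converge, and $(B-\lambda)/\sqrt\lambda$ converges to a normal law of variance at least $1/2$. By Fatou's lemma, a non-zero polynomial would then vanish almost surely under this law, which is impossible.

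*Case $\lambda>\lambda_0$.* We have $0\le(L-\lambda)/\sqrt\lambda\le L/\sqrt\lambda$ and $L/\sqrt\lambda\ge1$. By (11), the terms with $l\le2j$ contribute to $f(L)$ at most
$$C(L/\sqrt\lambda)^{2j}\,\mathbb Ef(B)\le C(L/\lambda)^r\lambda^j\,\mathbb Ef(B).$$
If $r=2j+1$, one term remains. The inequality $f(0)\ge0$ and (11) give
$$a_r\lambda^{r/2}\le\sum_{l\le2j}|a_l|\lambda^{l/2}\le C\lambda^j\,\mathbb Ef(B).$$
So this term also contributes at most $C(L/\lambda)^r\lambda^j\,\mathbb Ef(B)$. This proves (10) in this case.

*Case $\lambda\le\lambda_0$.* Lagrange interpolation at $0,\dots,r$ gives $f(L)\le CL^r\sum_{i=0}^rf(i)$. For $0\le i\le r$,
$$\mathbb P[B=i]\ge(\lambda/r)^ie^{-2\lambda_0}\ge c\lambda^r.$$
Hence $f(L)\le C(L/\lambda)^r\,\mathbb Ef(B)$, which again gives (10).

Put $\delta=cg(\lambda,L)$. By (10) and Farkas' lemma, the functional $f\mapsto\mathbb Ef(B)-\delta f(L)$ on polynomials of degree at most $r$ is integration against a non-negative measure on $\{0,\dots,n\}$. Add an atom of mass $\delta$ at $L$. The result is a probability law with the same first $r$ moments as $B$.

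Draw $Y$ from this law, and then draw a uniformly random subset of size $Y$. Any $l\le r$ given elements all belong to it with probability
$$\mathbb E\binom Yl\Big/\binom nl=\mathbb E\binom Bl\Big/\binom nl=p^l.$$
This is the required independence. ∎

**Lemma 6.** *Let the shares be those of a balanced cluster with $N\ge8\kappa$. Let $n$ and $L\ge r$ be integers with $2L\le n\le NL/(2\kappa)$. There is an $r$-wise independent assignment of $n$ items, with marginals $(\mu_m)$, under which some server receives at least $L$ items with probability at least*
$$\Big(1-\frac4n\Big)\frac a{1+a},\qquad a=cNg(n/N,L).$$

*Proof.* Visit the servers in order. When server $m$ is reached, let $n_m$ be the number of unassigned items. Give the server a random subset of them whose indicators, conditional on the past, are $r$-wise independent with parameter
$$p_m=\frac{\mu_m}{1-\mu_1-\dots-\mu_{m-1}}.$$
At every step, any $r$ given items have the same transition probabilities as under independent coin tosses. Hence the final assignment is $r$-wise independent with marginals $(\mu_m)$, however the subsets are otherwise chosen.

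Let $N'=\lfloor N/(4\kappa)\rfloor\ge N/(8\kappa)$. The first $N'$ shares sum to at most $1/4$. For $m\le N'$ we therefore have
$$\frac1{\kappa N}\le p_m\le\frac{4\kappa}{3N}\le\frac12 .$$
If $m\le N'$ and $n_m\ge n/2$, then $n_mp_m\le L\le n_m$ and $n_mp_m\asymp n/N$. In this case choose the subset by Lemma 5. It has size $L$ with conditional probability at least $\delta=cg(n/N,L)$. In all other cases use independent coins.

Let $O$ be the event that one of the first $N'$ servers receives at least $L$ items. The total number of items received by these servers has mean and variance at most $n/4$. So it exceeds $n/2$ with probability at most $4/n$. Summing over the first overloaded server gives
$$\mathbb P[O]\ge\delta\sum_{m\le N'}\mathbb P[n_m\ge n/2,\ \text{no overload before }m]\ge N'\delta\Big(1-\frac4n-\mathbb P[O]\Big).$$
Rearranging proves the lemma. ∎

From now on the requests are Zipf, the cluster is balanced, and $L=\lceil2\kappa x\rceil$. Thus $L\ge2x_m$ for every $m$. The *block of scale $t$* is the set $\{n+1,\dots,2n\}$, where $n=Nx/t$ is an integer. It is *overloaded* if some server receives at least $L$ of its items.

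For large $x$ and $N\ge8\kappa$, Lemma 6 applies whenever $1\le t\le N/(6\kappa)$. By (7), it overloads the block with probability at least
$$\Big(1-\frac4n\Big)\frac a{1+a},\qquad a=cNt^{-\alpha}\psi_x(t).\tag{12}$$

**Lemma 7.** *There is a constant $t_0$ with the following property. If $H$ overloads a block of scale $t\ge t_0$, then requests for items of that block contribute at least $c\,(t^\alpha/N)M(\bar x)$ to $\sum_mS_m$.*

*Proof.* Item $l$ is ahead of item $i$ in the stack with probability $q_l/(q_l+q_i)$. So the expected position of $i$ is at most
$$i+\sum_{l>i}q_l/q_i\le Ci.$$
Fix $L$ items of the block that are hashed to one server $m$. Each has index at most $2Nx/t$, while $y_m\ge Nx/\kappa$. By Markov's inequality, if $t_0$ is large, each has position greater than $y_m/5$ with probability at most $1/4$.

At least $L/2$ of these items are absent from the server at any time. So the expected number that are both absent and at position at most $y_m/5$ is at least $L/4$. Since $R_0$ is independent of the stack, they contribute at least
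$$\frac L4\,q_{2n}\ge cxn^{-\alpha}=c\,\frac{t^\alpha}N\,(Nx)^{1-\alpha}.\qquad∎$$

*Proof of Theorem 2.* The upper bound in (6) is (5). By (9), every admissible $H$ satisfies
$$\mathbb E\rho_H\ge1-\eta(x)+\frac{\mathbb E\sum_mS_m}{M(\bar x)}.\tag{13}$$
If $r>\alpha$, or if $N$ is bounded by a constant, then $\Psi(N,x)\to0$ uniformly, and (13) already gives the lower bound. So assume that $r\le\alpha$ and that $N$ is large.

Take all powers of two $n$ for which $t=Nx/n$ lies in $[\sqrt N,N/(6\kappa)]$. Their blocks are disjoint. Hash these blocks independently of one another by Lemma 6, and hash all other items fully independently. The resulting $H$ satisfies Assumption 2.

At these scales, $Nt^{-\alpha}\psi_x(t)\le Nt^{-r}\le1$. By (12), each block is therefore overloaded with probability at least $cNt^{-\alpha}\psi_x(t)$. Lemma 7 gives
$$\frac{\mathbb E\sum_mS_m}{M(\bar x)}\ge c\sum_t\psi_x(t)\ge c\int_{\sqrt N}^N\psi_x(t)\,\frac{dt}t\ge c\,\Psi(N,x).$$
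The second inequality uses (1). The third holds because $\psi_x$ is non-decreasing, so the integral is at least half of $\Psi(N,x)$. Together with (13), this proves (6).

The last assertion follows from (5), (6) and (2). Indeed, for $r\le\alpha$, we have $\Psi(N,x)\to0$ exactly when $N=o(x^\theta)$. ∎

### C. Proof of Theorem 3

By (9), $\rho_H\to1$ in probability if and only if $\sum_mS_m/M(\bar x)\to0$ in probability.

*Sufficiency.* Let $N=o(x^{\alpha\theta})$. Choose $\delta\to0$ slowly enough that $T=\delta x^\theta\to\infty$ and
$$Ng(x/T,x)=N\delta^{-(r-j)}x^{-\alpha\theta}\to0.$$
Then $T\le x$ and $\Psi(T,x)\to0$. Clusters with $N\le T$ are covered by (5), so assume $N>T$. Put $n=\lceil Nx/T\rceil\ge x$.

Let $\mathcal E$ be the event that, for every $k\ge0$, each server receives fewer than $2^{k-1}x$ of the items $1,\dots,2^kn$. The expected number it receives is at most $2^{k+1}\kappa x/T$. Since $x/T\ge1$, Lemma 2 gives
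$$\mathbb P[\mathcal E^c]\le CN\sum_{k\ge0}2^{-jk}g(x/T,x)\to0.$$
Fix $H\in\mathcal E$. Then every server $m$ satisfies
$$W_m:=\sum_{i>n,\ H(i)=m}q_i\le\sum_{k\ge0}2^kx\,q_{2^kn}\le C_1xn^{-\alpha}.$$

Place the requests at the points of a unit-rate Poisson process. The times $\xi_i$ since the last requests for the items are then independent exponential variables with rates $q_i$. They are independent of $R_0$ and $H$, and the stack lists the items by increasing $\xi_i$. Put $\tau=n^\alpha/(4eC_1)$ and $h=\lceil x/2\rceil$.

Suppose that the request misses at server $m$ and $\xi_{R_0}\le\tau$. Then this server owns more than $x$ items with $\xi_i\le\tau$, and at least $h$ of them have index above $n$. Conditional on $R_0$, the latter event has probability at most
$$\frac{(W_m\tau)^h}{h!}\le\Big(\frac{eW_m\tau}h\Big)^h\le2^{-h}.$$

Suppose instead that $\xi_{R_0}>\tau$. Then $D_0$ exceeds the number of items $i\le n$ with $\xi_i\le\tau$. This number is a sum of independent indicators. Its mean is at least $2c_1n$ for some constant $0<c_1<1$, because $q_n\tau\asymp1$. By the Chernoff bound, it is less than $c_1n$ with probability at most $e^{-c_1n/4}$.

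Combining the two cases, on $\mathcal E$ we have
$$\sum_m\mathbb P[\mathrm{miss}_m,\ D_0\le c_1n\mid H]\le2e^{-cx}.$$
This is $o(M(\bar x))$, because $N\le x^\alpha$ for large $x$.

The remaining early misses have $D_0>c_1n\ge c_1y_m/(\kappa^2T)$. By Lemma 3 and (1), their total probability, averaged over $H$, is at most
$$CM(\bar x)\,\Psi(\kappa^2T/c_1,x)=o(M(\bar x)).$$
Markov's inequality completes the proof of sufficiency.

*Necessity.* Suppose that $N\ge\delta x^{\alpha\theta}$ along a subsequence, for a fixed $\delta>0$. Choose one block with scale $t\in[N^{1/\alpha},2N^{1/\alpha}]$. Since $\alpha\ge2$ and $N\to\infty$, eventually $t_0\le t\le N/(6\kappa)$. Hash this block by Lemma 6 and all other items fully independently.

We have $t\ge\delta^{1/\alpha}x^\theta$, so $\psi_x(t)$ is bounded away from zero. Also $Nt^{-\alpha}\asymp1$. By (12), the block is overloaded with probability bounded away from zero. On that event, Lemma 7 gives $\sum_mS_m\ge cM(\bar x)$. So $\rho_H$ does not tend to one in probability.

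*Divergence.* Let $r<\alpha$ and $N/x^{\alpha\theta}\to\infty$. For $u\ge1$ we have $\psi_x(ux^\theta)\ge u^{\alpha-r}$, so $\psi_x(N^{1/\alpha})\to\infty$. Choose $\omega\to\infty$ slowly enough that
$$\omega^\alpha=o\big(\psi_x(N^{1/\alpha})\big),\qquad \omega N^{1/\alpha}=o(N).$$
Repeat the construction with $t\in[\omega N^{1/\alpha},2\omega N^{1/\alpha}]$. In (12) we now have
$$a\ge c\,\omega^{-\alpha}\psi_x(N^{1/\alpha})\to\infty,\qquad n\to\infty.$$
So the block is overloaded with probability tending to one. On that event, Lemma 7 gives $\rho_H\ge c\,\omega^\alpha\to\infty$. ∎

### D. Proof of Proposition 4

Write $f(i)=\sum_{l=0}^{r-1}a_li^l$, with the $a_l$ independent and uniform on $\{0,\dots,p-1\}$. Consider the event that $a_0<p/2$ and that, for $1\le l<r$, the coefficient $a_l$ is a multiple of $N$ not exceeding $p/(2r(2x)^l)$.

An interval $[0,z]$ contains at least $z/N$ multiples of $N$. So this event has probability at least
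$$\frac12\prod_{l=1}^{r-1}\frac1{2rN(2x)^l}\ge cN^{1-r}x^{-r(r-1)/2}.$$

On this event, for $1\le i\le2x$, the integer $f(i)$ is less than $p$ and congruent to $a_0$ modulo $N$. The $2x$ most popular items therefore share one server, and at least $x$ of them are absent from it at any time. The miss ratio is then at least $xq_{2x}\ge cx^{1-\alpha}$, so $\rho_H\ge cN^{\alpha-1}$. Multiplying by the probability of the event proves the claim. ∎
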